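\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theo]{Example}
\newtheorem{rem}[theo]{Remark}

\DeclareMathOperator*{\av}{av}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\oW}{\overline{W}}
\newcommand{\oV}{\overline{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\title{Characterizing the Felsenthal Owen index\\ with shorter proofs and fewer axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The Felsenthal Owen index measures voting power when the voters are grouped in a priori unions. Mascareñas-Pazos, Lorenzo-Freire and Alonso-Meijide [arXiv:2507.01621, 2025] characterized it on the class of all finite monotone simple games with a priori unions, once by four axioms and once by eight. We give short, self-contained proofs of both theorems on the same class. In the first, uniqueness comes from summing one identity over a union. In the second, it comes from a minimal counterexample. That argument computes no weights, invokes six of the eight axioms once each, and does not need the other two. Symmetry among unions and independence of irrelevant coalitions are therefore redundant, although the eight axioms were stated to be independent. None of the remaining six can be omitted.

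\medskip
\noindent\textbf{Keywords:} Simple games, A priori unions, Felsenthal Owen index, Axiomatic characterization.

\section{Introduction}
The influence of a member of a voting body depends on the winning coalitions that the member can help to form. A power index turns this information into a number. Since there are many reasonable ways of doing so, indices are usually compared through lists of properties that determine them.

The indices of Shapley and Shubik~\cite{SS} and of Banzhaf~\cite{Ba} count the situations in which a voter is decisive. Deegan and Packel~\cite{DP} instead draw a minimal winning coalition at random and divide one unit equally among its members. Felsenthal~\cite{Fe} restricts the draw to the winning coalitions with fewest members. Freixas and Samaniego~\cite{FS} characterized his index by efficiency, the null player property, symmetry and a transfer property.

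When voters act in blocs, Owen's model of a priori unions~\cite{Ow} divides power first among the blocs and then within each of them. The Deegan--Packel index was adapted to this model in~\cite{ACFH}. Mascareñas-Pazos, Lorenzo-Freire and Alonso-Meijide~\cite{MLA} did the same for the Felsenthal index, and gave two characterizations of the resulting \emph{Felsenthal Owen index}. The second one~\cite[Theorem~3.3]{MLA}, which has eight axioms, accounts for most of the work. Its uniqueness proof, the only earlier one known to us, reconstructs the formula of the index. It deletes the irrelevant coalitions, evaluates all unanimity games, applies one transfer axiom in three separate stages and another in a fourth, and multiplies out the weights collected along the way.

Here we prove both characterizations, and we avoid this reconstruction. We take two indices that satisfy the axioms and a minimal game on which they differ. Three of the axioms force it to be the unanimity game of a coalition lying inside one union, and three more determine both indices on that game. Each of the six is used once, and neither the formula of the index nor the values of the transfer weights enter the argument. The other two axioms are not used, so the result is stronger than the original theorem and corrects the independence claim in the Appendix of~\cite{MLA}. In the first characterization~\cite[Theorem~3.1]{MLA}, one summation replaces the original classification of the players of a union.

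Several ingredients are borrowed. Induction on the number of minimal winning coalitions goes back to Dubey~\cite{Du}, and splitting the family of these coalitions is the method of~\cite{DP}. From~\cite{MLA} we take the reading of the index as an expected value, the elementary observations behind the existence proofs, and the idea of passing to a game generated by essential coalitions. Every fact that we use is proved below.

Section~2 fixes the notation and writes the two indices as averages. Section~3 proves the characterizations. After a brief conclusion, the Appendix shows that each of the six axioms is needed.

\section{Preliminaries}
\subsection{Simple games}
A \emph{simple game} on a finite set $N$ of players is a family $W$ of subsets of $N$, the \emph{winning coalitions}, that is closed under taking supersets and has $N\in W$ and $\emptyset\notin W$. As in~\cite{MLA}, disjoint winning coalitions are allowed. We write $W^m$ for the inclusion-minimal members of $W$ and $W^{ls}\subseteq W^m$ for its members of least size. This size is $c_W$, and we put $p_W=|W^{ls}|$ and $W^{ls}_i=\{S\in W^{ls}\mid i\in S\}$.

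A player is \emph{null} if it lies in no member of $W^m$ or, equivalently, if its removal never makes a winning coalition lose. Two players are \emph{symmetric} if exchanging them leaves $W$ unchanged.

A nonempty family $\cA$ of nonempty coalitions \emph{generates} the game $\gen{\cA}$ formed by all supersets of its members. The families $\gen{\cA}^m$ and $\gen{\cA}^{ls}$ consist of the minimal and the least size members of $\cA$, respectively. The \emph{unanimity game} of $S$ is $W_S=\gen{\{S\}}$.

The \emph{disjunction} of two games on $N$ is $W\vee V=W\cup V$.\footnote{In~\cite{MLA} it is described by $(W\vee V)^m=W^m\cup V^m$, which holds literally when no member of $W^m\cup V^m$ properly contains another. Our existence proof does not need this restriction, and our uniqueness proof uses only pairs that obey it. The results therefore hold under either reading.} We put
\[
\lambda(W,V)=
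\begin{cases}
1 & \text{if } c_W<c_V,\\
0 & \text{if } c_W>c_V,\\
p_W/(p_W+p_V) & \text{if } c_W=c_V.
\end{cases}
\]
In these three cases, $(W\vee V)^{ls}$ is $W^{ls}$, $V^{ls}$ and $W^{ls}\cup V^{ls}$, respectively. Write $\av$ for the arithmetic mean over a nonempty finite set. If $W^{ls}\cap V^{ls}=\emptyset$, it follows that, for any vectors $z_S$,
\begin{equation}\label{eq:mean}
\av_{S\in (W\vee V)^{ls}} z_S=\lambda\av_{S\in W^{ls}} z_S+(1-\lambda)\av_{S\in V^{ls}} z_S,
\qquad \lambda=\lambda(W,V).
\end{equation}

\subsubsection{The Felsenthal power index}
For a nonempty coalition $S$, let $e_S$ be the vector equal to $1/|S|$ on $S$ and to $0$ elsewhere. The \emph{Felsenthal index}~\cite{Fe} is
\[
\psi(N,W)=\av_{S\in W^{ls}}e_S,\qquad\text{that is,}\qquad \psi_i(N,W)=\frac{|W_i^{ls}|}{p_W\,c_W}.
\]
Its coordinates are nonnegative and add up to $1$. It vanishes on null players. It is equal on symmetric players, since exchanging them permutes $W^{ls}$.

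\subsection{Simple games with a priori unions}
A \emph{simple game with a priori unions} $(N,W,P)$ consists of a simple game and a partition $P=\{P_k\mid k\in U\}$ of $N$ into nonempty \emph{unions}. The partition into singletons is $N^0$. For $R\subseteq U$ and $S\subseteq N$, put
\[
P_R=\bigcup_{k\in R}P_k,\qquad u(S)=\{k\in U\mid S\cap P_k\neq\emptyset\}.
\]
The \emph{quotient game} is the simple game $\oW=\{R\subseteq U\mid P_R\in W\}$ on $U$. Clearly $\overline{W\vee V}=\oW\vee\oV$. Write $u(\cA)=\{u(S)\mid S\in\cA\}$. Since $S\subseteq P_R$ is equivalent to $u(S)\subseteq R$,
\begin{equation}\label{eq:gen}
\overline{\gen{\cA}}=\gen{u(\cA)},\qquad\text{and hence}\qquad \overline{\gen{\cA}}^{\,ls}\subseteq u(\cA).
\end{equation}

For $k\in R\in\oW^{ls}$, the \emph{internal game} on $P_k$ is
\[
W_{R,k}=\{S\subseteq P_k\mid S\cup P_{R\setminus\{k\}}\in W\}.
\]
It is a simple game because $R$ wins and $R\setminus\{k\}$ loses in $\oW$. The \emph{essential coalitions of least size} are the members of
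\[
E^{ls}(W)=\bigcup_{R\in\oW^{ls}}\ \bigcup_{k\in R}E^{ls}_{R,k}(W),
\qquad\text{where } E^{ls}_{R,k}(W)=(W_{R,k})^{ls}.
\]

A \emph{coalitional power index} $F$ assigns a vector $F(N,W,P)\in\mathbb{R}^N$ to every such triple. When $N$ and $P$ are fixed, we write $F(W)$.

\subsubsection{The Felsenthal Owen power index}
Extend vectors indexed by a union to $N$ by zeros. The \emph{Felsenthal Owen index}~\cite{MLA} is
\begin{equation}\label{eq:def}
\Psi(W)=\av_{R\in\oW^{ls}}\ \av_{k\in R}\ \psi(P_k,W_{R,k}).
\end{equation}
Every $R$ here has size $c_{\oW}$. Thus, for $i\in P_k$,
\begin{equation}\label{eq:coord}
\Psi_i(W)=\frac{a_i}{p_{\oW}\,c_{\oW}},\qquad\text{where } a_i=\sum_{R\in\oW^{ls}_k}\psi_i(P_k,W_{R,k}).
\end{equation}
As the coordinates of $\psi$ add up to $1$,
\begin{equation}\label{eq:total}
\sum_{i\in P_k}a_i=|\oW_k^{ls}|\qquad\text{and}\qquad\sum_{i\in P_k}\Psi_i(W)=\psi_k(U,\oW).
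\end{equation}

\begin{example}\label{ex}
Let $P_1=\{1,2,3\}$ and $P_2=\{4\}$, and let $W^\circ$ be generated by $\{1,4\}$ and $\{2,3,4\}$. Only $U=\{1,2\}$ wins in the quotient game. The internal game on $P_1$ is generated by $\{1\}$ and $\{2,3\}$, and the one on $P_2$ by $\{4\}$. Hence $E^{ls}(W^\circ)=\{\{1\},\{4\}\}$ and $\Psi(W^\circ)=(\frac12,0,0,\frac12)$.
\end{example}

\section{The characterizations}
The properties below are those of~\cite{MLA}, under the same names. Each is a condition on a coalitional power index $F$, imposed for all $N$, all $P$ and all simple games on $N$ that meet its hypotheses.

\subsection{First characterization}
The first list relates $F$ to the Felsenthal index of the quotient game and of the internal games.

\head{Non-negativity (NN).} $F_i(N,W,P)\ge0$ for all $i\in N$.

\head{Coalitional Felsenthal index (CFI).} $F(N,W,N^0)=\psi(N,W)$.

\head{Quotient game (QG).} $\sum_{i\in P_k}F_i(N,W,P)=F_k(U,\oW,U^0)$ for all $k\in U$.

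\head{Proportionality with respect to essential coalitions of least size (PELS).} For all $k\in U$ and $i,j\in P_k$,
\[
F_i(N,W,P)\sum_{R\in\oW_k^{ls}}F_j(P_k,W_{R,k},P_k^0)=F_j(N,W,P)\sum_{R\in\oW_k^{ls}}F_i(P_k,W_{R,k},P_k^0).
\]

\begin{theo}[{\cite[Theorem~3.1]{MLA}}]\label{th:1}
A coalitional power index satisfies NN, CFI, QG and PELS if and only if it is $\Psi$.
\end{theo}

\begin{proof}
For an index that satisfies CFI, the property PELS reads
\begin{equation}\label{eq:pels}
F_i(W)\,a_j=F_j(W)\,a_i\qquad(i,j\in P_k).
\end{equation}

\head{Existence.} NN is clear. If $P=N^0$, the quotient game is $W$ and every internal game has one player, so \eqref{eq:def} gives CFI. Then \eqref{eq:total} gives QG, and \eqref{eq:coord} gives \eqref{eq:pels}.

\head{Uniqueness.} Let $F$ satisfy the four properties. Fix a game and a union $P_k$, and put $t=|\oW_k^{ls}|$. By QG and CFI, $\sum_{j\in P_k}F_j(W)=t/(p_{\oW}\,c_{\oW})$. If $t=0$, then NN gives $F_i(W)=0=\Psi_i(W)$ for all $i\in P_k$. If $t>0$, sum \eqref{eq:pels} over $j\in P_k$ and use \eqref{eq:total}:
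\[
t\,F_i(W)=\frac{t\,a_i}{p_{\oW}\,c_{\oW}}=t\,\Psi_i(W).\qedhere
\]
\end{proof}

\subsection{Second characterization}
The second list extends the axioms of Freixas and Samaniego~\cite{FS} to two levels. None of its properties changes $N$ or $P$, so both are fixed in this subsection.

\head{Efficiency (E).} $\sum_{i\in N}F_i(W)=1$.

\head{Null player (NP).} $F_i(W)=0$ whenever $i$ is null in $W$.

\head{Symmetry among unions (S-AU).} $\sum_{i\in P_k}F_i(W)=\sum_{i\in P_l}F_i(W)$ whenever $k$ and $l$ are symmetric in $\oW$.

\head{Symmetry inside unions (S-IU).} $F_i(W)=F_j(W)$ whenever $i$ and $j$ lie in the same union and are symmetric in $W$.

\head{Transfer for coalitions of least size among unions (TCLS-AU).} If $\oW^{ls}\cap\oV^{ls}=\emptyset$, then
\begin{equation}\label{eq:transfer}
F(W\vee V)=\lambda F(W)+(1-\lambda)F(V)
\end{equation}
with $\lambda=\lambda(\oW,\oV)$.

\head{Transfer for coalitions of least size inside unions (TCLS-IU).} If $W^{ls}\cap V^{ls}=\emptyset$ and one union contains all members of $W^m\cup V^m$, then \eqref{eq:transfer} holds with $\lambda=\lambda(W,V)$.

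\head{Independence of irrelevant coalitions (IIC).} If $S\in W^m$ and $u(S)\notin\oW^m$, then $F(W)=F(\gen{W^m\setminus\{S\}})$.

\head{Invariance with respect to least size essential coalitions (ILSE).} If $\oW^{ls}=\{R\}$, $\oV^{ls}=\{\{k\}\mid k\in R\}$ and $E^{ls}(W)=E^{ls}(V)$, then $F(W)=F(V)$.

\medskip
Theorem~3.3 of~\cite{MLA} states that these eight properties characterize $\Psi$. It is contained in the following result.

\begin{theo}\label{th:2}
The index $\Psi$ satisfies all eight properties. Conversely, every coalitional power index that satisfies E, NP, S-IU, TCLS-AU, TCLS-IU and ILSE is equal to $\Psi$.
\end{theo}

\begin{proof}
\leavevmode

\head{Existence.}

\step{E, NP, S-IU and S-AU.} By \eqref{eq:total}, the totals of the unions are the coordinates of $\psi(U,\oW)$. This gives E and S-AU. A null player of $W$ is null in every internal game of its union, and two symmetric players of one union are symmetric in every internal game of that union. So \eqref{eq:coord} gives NP and S-IU.

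\step{TCLS-AU.} Let $z_R$ be the inner average in \eqref{eq:def}, computed in $W$ if $R\in\oW^{ls}$ and in $V$ if $R\in\oV^{ls}$. Take $R\in(\oW\vee\oV)^{ls}$. It has least size in whichever of $\oW$ and $\oV$ contains it, so by hypothesis it lies in just one of them, say $\oW$. Then no subset of $P_R$ wins in $V$, and $(W\vee V)_{R,k}=W_{R,k}$ for all $k\in R$. Thus the inner average computed in $W\vee V$ is also $z_R$. Now apply \eqref{eq:mean} to $\oW$ and $\oV$.

\step{TCLS-IU.} If $P_k$ contains all members of $W^m$, then $\oW^{ls}=\{\{k\}\}$ and $E^{ls}_{\{k\},k}(W)=W^{ls}$, so $\Psi(W)=\av_{S\in W^{ls}}e_S$. The same holds for $V$ and $W\vee V$. Apply \eqref{eq:mean} with $z_S=e_S$.

\step{IIC.} This is a special case of TCLS-AU, for any index. Let $S\in W^m$ with $u(S)\notin\oW^m$. By \eqref{eq:gen}, some $T\in W^m$ has $u(T)\subsetneq u(S)$. For $W'=\gen{W^m\setminus\{S\}}$ we get
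\[
c_{\overline{W'}}\le|u(T)|<|u(S)|=c_{\overline{W_S}}.
\]
So TCLS-AU applies to $W=W'\vee W_S$, with $\lambda=1$.

\step{ILSE.} In either game, each $k\in R$ has exactly one internal game. Its least size coalitions form the family $\mathcal{E}_k$ of those members of $E^{ls}(W)=E^{ls}(V)$ that lie in $P_k$. By \eqref{eq:def}, both $\Psi(W)$ and $\Psi(V)$ equal $\av_{k\in R}\av_{S\in\mathcal{E}_k}e_S$.

\head{Uniqueness.} Suppose that $F$ and $G$ satisfy the six properties and that $F(W)\ne G(W)$ for some game $W$. Choose such a $W$ with
\[
d(W)=\max_{S\in W^m}|u(S)|
\]
as small as possible and, subject to this, with $|W^m|$ as small as possible.

If $W^m$ is split into two nonempty parts $\cA$ and $\cB$, then $W=\gen{\cA}\vee\gen{\cB}$, and by minimality $F$ and $G$ agree on $\gen{\cA}$ and on $\gen{\cB}$. Hence \emph{neither transfer property applies to such a pair}, since \eqref{eq:transfer} would give $F(W)=G(W)$. Fix $S\in W^m$ and put $R=u(S)$.

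\step{Step 1: $u(T)=R$ for all $T\in W^m$.} Otherwise, split $W^m$ into $\cA=\{T\in W^m\mid u(T)=R\}$ and its complement $\cB$. The families $u(\cA)$ and $u(\cB)$ are disjoint, so TCLS-AU applies by \eqref{eq:gen}, a contradiction.

\step{Step 2: $|R|=1$.} By Step 1 and \eqref{eq:gen}, $\oW^{ls}=\{R\}$. Let $V=\gen{E^{ls}(W)}$. For each $k\in R$, the family $E^{ls}_{R,k}(W)$ is nonempty and consists of nonempty subsets of $P_k$ of equal size. Hence $d(V)=1$ and $\oV^{ls}=\{\{k\}\mid k\in R\}$. Moreover, this family generates $V_{\{k\},k}$, so it equals $E^{ls}_{\{k\},k}(V)$. Thus $E^{ls}(V)=E^{ls}(W)$, and ILSE gives
\[
F(V)=F(W)\neq G(W)=G(V).
\]
By minimality, $|R|=d(W)\le d(V)=1$.

\step{Step 3: $W^m=\{S\}$.} By Steps 1 and 2, one union contains all members of $W^m$. If there were more than one member, TCLS-IU would apply to the split $\cA=\{S\}$, $\cB=W^m\setminus\{S\}$, a contradiction.

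\smallskip
So $W$ is the unanimity game of a coalition $S$ inside one union. The players outside $S$ are null, and those in $S$ are symmetric. By NP, S-IU and E, we have $F(W)=e_S=G(W)$, contrary to the choice of $W$.
\end{proof}

\section*{Conclusion}
Both characterizations of~\cite{MLA} follow from short elementary arguments, and the second needs only six of its eight axioms. The proof also shows why the other two can be dropped. IIC is an instance of transfer among unions. S-AU was used in~\cite{MLA} to evaluate the unanimity games of coalitions that meet several unions, but Step~2 shows that a minimal counterexample is never of this kind.

\section*{Appendix}
\setcounter{theo}{0}
\renewcommand{\thetheo}{A.\arabic{theo}}
The following remarks are not used in the proofs above.

\begin{rem}
A sublist of the eight properties characterizes $\Psi$ if and only if it contains the six named in Theorem~\ref{th:2}. To prove the ``only if'' part, we give for each of the six an index that violates it and satisfies the other seven. Since no property changes $N$ or $P$, it suffices to alter $\Psi$ for one pair $(N,P)$. The examples for E, NP and TCLS-IU are adapted from the Appendix of~\cite{MLA}. Let $L(W)$ be the union of the members of $W^{ls}$. It contains no null player, and it contains both or neither of two symmetric players.

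First take $N=\{1,2,3\}$ and $P=\{N\}$. Then S-AU, TCLS-AU and IIC impose nothing, and ILSE says that $F(W)$ depends only on $W^{ls}$.
\begin{itemize}
\item $F(W)=0$ violates only E.
\item $F(W)=e_N$ violates only NP.
\item $F(W)=\av_{S\in W^{ls}}e_{\{\min S\}}$ violates S-IU at $W_N$. It satisfies E, NP and ILSE, and it satisfies TCLS-IU by \eqref{eq:mean}.
\item $F(W)=e_{L(W)}$ satisfies E, NP, S-IU and ILSE. It violates TCLS-IU at $W_{\{1,2\}}\vee W_{\{1,3\}}$, where it gives $(\frac13,\frac13,\frac13)$ instead of $(\frac12,\frac14,\frac14)$.
\end{itemize}
The last two examples use other partitions.
\begin{itemize}
\item Take $N=\{1,2,3\}$, $P=N^0$ and $F(W)=e_{L(W)}$. Now S-IU, TCLS-IU and IIC impose nothing, while E, NP and S-AU hold. Both games in ILSE receive $e_R$. The disjunction just considered violates TCLS-AU.
\item Take $N$, $P$ and $W^\circ$ from Example~\ref{ex}, and alter $\Psi$ only by setting $F(W^\circ)=(\frac16,\frac16,\frac16,\frac12)$. Then E, NP, S-AU and S-IU hold. As there are just two unions, some union wins on its own in every game that occurs in TCLS-IU or IIC. The same is true of the disjunction in TCLS-AU and of each of its components with nonzero weight. No union wins on its own in $W^\circ$, so these three properties are unaffected. ILSE fails for $W^\circ$ and $W_{\{1\}}\vee W_{\{4\}}$.
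\end{itemize}
\end{rem}

\begin{rem}
The Appendix of~\cite{MLA} proposes indices $F^6$ and $F^{10}$ that are meant to violate only S-AU and only IIC, respectively. By Theorem~\ref{th:2}, no such indices exist. Concretely, for $N=\{1,2\}$ and $P=N^0$, the index $F^6$ assigns $(1,0)$ to $W_{\{1\}}$, $(0,1)$ to $W_{\{2\}}$ and $(\frac13,\frac23)$ to their disjunction, whereas TCLS-AU requires $(\frac12,\frac12)$. As for $F^{10}$, the existence proof above shows that any index violating IIC also violates TCLS-AU.
\end{rem}

\end{document}
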